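\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem,enumerate}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Ex}[Lem]{Example.}
\newenvironment{proof}{\noindent{\bf Proof.}}{\proofend}

\begin{document}

\begin{center}
{\bfseries\Large Optimal smoothness of monotone and convex\\[2mm]
representations of generalized $\psi$-estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
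\end{center}

\begin{abstract}
Barczy and P\'ales showed that a generalized $\psi$-estimator defined by a sufficiently regular nonconvex loss also minimizes a continuously differentiable convex loss. We determine how smooth the convex loss can be made when the original loss is infinitely differentiable. The answer is $C^{1,1}$ for a general sample space. If the loss of each single observation has a nondegenerate minimum, it is $C^{3,1}$ for a compact sample space and $C^4$ for a finite one. All three classes are optimal, the last one already for four points and against every modulus of continuity. In the first two cases we characterize the functions that can be forced as the multiplier in the monotone representation. Real analyticity is preserved if the sample space is finite or the functions $\psi(x,\cdot)$ span a space of dimension at most three, whereas in dimension four even the second derivative can be lost.
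\end{abstract}

\section{Introduction}\label{Sec_intro}

An $M$-estimator in the sense of Huber \cite{Hub} is obtained by minimizing $\sum_{i=1}^n\varrho(x_i,t)$ in $t$, where $x_1,\dots,x_n$ are the observations and $\varrho$ is a loss function. With $\psi:=-\partial_2\varrho$, one may look instead for the point where $\sum_{i=1}^n\psi(x_i,t)$ changes sign. This point does not move when $\psi$ is multiplied by a positive function of $t$, so many losses define the same estimator. Barczy and P\'ales \cite{BarPalMon} used this freedom to replace a nonconvex loss by a convex one. The subject of the present paper is the amount of smoothness that has to be given up in return.

In what follows, $X$ is a nonempty set and $\Theta\subseteq\RR$ is a nonempty open interval. The words increasing and decreasing are meant in the weak sense. We write $\psi_x:=\psi(x,\cdot)$ and $\varrho_x:=\varrho(x,\cdot)$. Unless stated otherwise, smoothness of a function on $X\times\Theta$ refers to its second variable. A function is of class $C^{k,1}$ if its $k$th derivative is locally Lipschitz. The following notion comes from Barczy and P\'ales \cite{BarPalEx}.

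\begin{Def}
A function $\psi:X\times\Theta\to\RR$ is a \emph{$T$-function} if, for all $n\in\NN$ and $x_1,\dots,x_n\in X$, there is a point $\vartheta_n(x_1,\dots,x_n)\in\Theta$ such that $\psi_{x_1}+\dots+\psi_{x_n}$ is positive to the left of it and negative to the right of it. The sequence $(\vartheta_n)_{n\in\NN}$ is the \emph{generalized $\psi$-estimator}.
\end{Def}

All $T$-functions in this paper are assumed to be of class $C^1$, and $\varrho$ denotes a function with $\partial_2\varrho=-\psi$. We put
\[
 J:=\big(\inf\vartheta_1(X),\,\sup\vartheta_1(X)\big).
\]
Thus $t\in J$ exactly when $\psi_x(t)<0<\psi_y(t)$ for some $x,y\in X$. We say that $\psi$ has \emph{simple zeros} if $\psi_x'(\vartheta_1(x))<0$ for all $x\in X$. This is a condition on single observations only.

Our examples will be recognized as $T$-functions by the following criterion.
\begin{enumerate}
\item[$(*)$] Suppose that each $\psi_x$ is continuous, positive to the left of some $\vartheta_1(x)\in\Theta$ and negative to the right of it. If there is a positive function $p$ on an interval containing $\vartheta_1(X)$ such that every $p\psi_x$ is strictly decreasing there, then $\psi$ is a $T$-function.
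\end{enumerate}
Indeed, $\sum_i\psi_{x_i}$ is positive before $\min_i\vartheta_1(x_i)$ and negative after $\max_i\vartheta_1(x_i)$, and its product with $p$ is strictly decreasing in between.

\begin{Def}
Let $\psi$ be a $T$-function.
\begin{enumerate}[(i)]\itemsep=-2pt
\item A \emph{multiplier} on an open interval $I\subseteq\Theta$ is a function $p:I\to(0,\infty)$ such that $p\psi_x$ is decreasing on $I$ for all $x\in X$.
\item A \emph{convex representation} is a function $\varrho^*:X\times\Theta\to\RR$, convex in its second variable, such that $\vartheta_n(x_1,\dots,x_n)$ is the only minimum point of $\sum_{i=1}^n\varrho^*(x_i,\cdot)$ for all $n\in\NN$ and $x_1,\dots,x_n\in X$.
\item A \emph{convexifying parameter} is a continuous, strictly increasing function $A:\Theta\to\RR$ such that $\varrho_x\circ A^{-1}$ is convex for all $x\in X$.
\end{enumerate}
\end{Def}

For $T$-functions of class $C^1$, Theorems 2.1 and 2.2 of \cite{BarPalMon} give the following.

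\begin{Thm}[Barczy and P\'ales]\label{Thm_BP}
If $J=\Theta$, then there exist a locally absolutely continuous multiplier on $\Theta$ and a convex representation of class $C^1$.
\end{Thm}

Here a loss of class $C^2$ is exchanged for a loss of class $C^1$, and the theorem promises nothing more when $\varrho$ is smoother. Newton-type algorithms and higher order asymptotic expansions use further derivatives. We therefore ask: \emph{if $\varrho$ is of class $C^\infty$, or real analytic, how smooth is the smoothest convex representation?} The answer depends on the sample space. For $\varrho$ of class $C^\infty$ it reads as follows, the derivatives being assumed jointly continuous in the compact case.

\begin{center}
\begin{tabular}{l|c|c}
Hypotheses & Always attainable & May be unattainable\\ \hline
$X$ arbitrary, $J=\Theta$ & $C^{1,1}$ & $C^2$\\
$X$ compact, simple zeros & $C^{3,1}$ & $C^4$\\
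$X$ finite, simple zeros & $C^4$ & $C^{4,\alpha}$ for every $\alpha>0$\\
$|X|\leq3$, simple zeros & $C^\infty$ & \\
$X$ finite, $\varrho$ real analytic & real analytic &
\end{tabular}
\end{center}

\noindent
The negative statements concern all convex representations, however they are constructed. The same table holds for convexifying parameters.

Besides \cite{BarPalMon}, the closest earlier work is that of Finocchiaro and Frongillo \cite{FinFro}. For finite sample spaces and under regularity assumptions, they construct convex losses by reweighting an identification function. The bounds $q_*$ and $q^*$ used below are taken from \cite{BarPalMon}, and the positive statement in the first row of the table is implicit in the proof given there. That any two losses for the same estimator differ by a multiplier is a form of Osband's principle, see Steinwart et al.\ \cite{Ste} and, for generalized $\psi$-estimators, Barczy and P\'ales \cite{BarPalEq}. Smooth hidden convexity of a single function of several variables is studied by Boumal, Criscitiello and Rebjock \cite{BouCriReb}. The obstructions in the table are of a different nature, since they arise from the interaction of several observations. Finite limits to smoothness are familiar from convex geometry, see Kiselman \cite{Kis}. To our knowledge, the optimal smoothness of convex representations has not been determined before in any of the cases above.

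Section \ref{Sec_general} describes all convex representations in terms of multipliers and treats arbitrary sample spaces. The functions that occur as the only multiplier of an estimator turn out to be the positive indefinite Riemann integrals, and each of them occurs for a real analytic mean (Corollary \ref{Cor_Riemann}). In Section \ref{Sec_compact} we obtain a multiplier of class $C^{2,1}$ on compact sample spaces from Ilmanen's insertion lemma, and we show that every positive function of this class can be forced (Theorems \ref{Thm_compact} and \ref{Thm_compact_sharp}). Example \ref{Ex_quartic} exhibits the first two obstructions with explicit quartic losses. Finite sample spaces are the topic of Section \ref{Sec_finite}, and real analytic losses that of Section \ref{Sec_analytic}.

\section{Convex representations on arbitrary sample spaces}\label{Sec_general}

We begin with the basic inequality of \cite{BarPalMon}. Let $\psi$ be a $T$-function and $\vartheta_1(x)<\vartheta_1(y)$. The positive function $-\psi_x/\psi_y$ is increasing on $(\vartheta_1(x),\vartheta_1(y))$. Otherwise, for suitable $k,m\in\NN$, the function $k\psi_x+m\psi_y$ would be negative at one point and positive at a later one. Taking the logarithmic derivative, we get
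\begin{equation}\label{basic}
 \frac{\psi_y'(t)}{\psi_y(t)}\leq\frac{\psi_x'(t)}{\psi_x(t)}
 \qquad\text{whenever}\quad\psi_x(t)<0<\psi_y(t).
\end{equation}
With $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$, let
\[
 q_*(t):=\sup\Big\{\frac{\psi_y'(t)}{\psi_y(t)}:\psi_y(t)>0\Big\},\qquad
 q^*(t):=\inf\Big\{\frac{\psi_x'(t)}{\psi_x(t)}:\psi_x(t)<0\Big\}.
\]
Then $q_*$ is lower semicontinuous, $q^*$ is upper semicontinuous, $q_*\leq q^*$, and both are locally bounded on $J$. Since $\psi_x'\leq0$ at the zero of $\psi_x$, we have
\[
 Q(t):=\{q\in\RR:\psi_x'(t)\leq q\psi_x(t)\text{ for all }x\in X\}
 =\RR\cap[q_*(t),q^*(t)],\qquad t\in\Theta.
\]
A function $q$ with $q(t)\in Q(t)$ for all $t$ in its domain will be called a \emph{selection}. The sets $Q(t)$ are convex, so local selections can be glued by a smooth partition of unity. Below, $\tau$ denotes a fixed point of the interval under consideration.

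\begin{Pro}\label{Pro_dict}
Let $\psi$ be a $T$-function and $I\subseteq\Theta$ be an open interval.
\begin{enumerate}[(i)]\itemsep=-2pt
\item If $q:I\to\RR$ is measurable and locally bounded, $q(t)\in Q(t)$ almost everywhere, and $c>0$, then
\begin{equation}\label{p_from_q}
 p(t):=c\exp\Big(-\int_\tau^tq(s)\,\dd s\Big)
\end{equation}
is a multiplier on $I$. If $I\subseteq J$, then every multiplier on $I$ has this form, and so it is locally Lipschitz.
\item If $p$ is a continuous multiplier on $\Theta$, then $\varrho^*(x,t):=-\int_\tau^tp(s)\psi_x(s)\,\dd s$ is a convex representation, and $A(t):=\int_\tau^t\dd s/p(s)$ is a convexifying parameter.
\item Every convex representation $\varrho^*$ satisfies $\partial_2\varrho^*=-p\psi$ on $X\times J$ for some multiplier $p$ on $J$. Every convexifying parameter $A$ satisfies $A'=1/p$ on $J$ for some multiplier $p$ on $J$.
\end{enumerate}
\end{Pro}

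\begin{proof}
(i). For $p$ as in \eqref{p_from_q}, the function $p\psi_x$ is locally Lipschitz and $(p\psi_x)'=p(\psi_x'-q\psi_x)\leq0$ almost everywhere. Conversely, let $p$ be a multiplier on $I\subseteq J$. Each point of $I$ has a neighbourhood on which $\psi_x<0<\psi_y$ for some $x,y\in X$. For $s<t$ in this neighbourhood,
\[
 \frac{\psi_x(s)}{\psi_x(t)}\leq\frac{p(t)}{p(s)}\leq\frac{\psi_y(s)}{\psi_y(t)}.
\]
Hence $\ln p$ is locally Lipschitz. Wherever $p$ is differentiable, the inequalities $(p\psi_z)'(t)\leq0$, $z\in X$, say that $-p'(t)/p(t)\in Q(t)$.

(ii). The derivative $-p\psi_x$ of $\varrho^*(x,\cdot)$ is increasing, and $-p\sum_i\psi_{x_i}$ is negative before $\vartheta_n(x_1,\dots,x_n)$ and positive after it. Moreover, $(\varrho_x\circ A^{-1})'=-(p\psi_x)\circ A^{-1}$ is increasing.

(iii). Let $-\varphi_x$ be the right derivative of $\varrho^*(x,\cdot)$, so that $\varphi_x$ is decreasing. The right derivative of a convex function with a unique minimum point is negative before that point and positive after it. Consequently, $\sum_i\varphi_{x_i}(t)$ has the same sign as $\sum_i\psi_{x_i}(t)$ whenever the latter is nonzero.

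Fix $t\in J$, and let $\psi_x(t)<0<\psi_y(t)$. Then $\varphi_x(t)<0<\varphi_y(t)$. Using samples with $k$ copies of $x$ and $m$ copies of $y$, we see that no rational number $m/k$ lies strictly between $-\psi_x(t)/\psi_y(t)$ and $-\varphi_x(t)/\varphi_y(t)$. These two numbers are therefore equal. It follows that $\varphi_z(t)/\psi_z(t)$ has the same positive value $p(t)$ for all $z$ with $\psi_z(t)\neq0$. If $\psi_z(t)=0$, then $k\varphi_z(t)+\varphi_x(t)<0<k\varphi_z(t)+\varphi_y(t)$ for all $k\in\NN$, whence $\varphi_z(t)=0$. Thus $\varphi_z=p\psi_z$ on $J$ for all $z\in X$, and $p$ is a multiplier. By (i), the right derivatives are continuous on $J$, so they are derivatives.

Finally, let $A$ be a convexifying parameter, $B:=A^{-1}$, $t\in J$ and $\psi_y(t)>0$. Near $t$, the function $\varrho_y$ is a decreasing diffeomorphism. Near $A(t)$, the function $\varrho_y\circ B$ is convex and strictly decreasing, so its right derivative is finite and negative. Hence $B$ has a right derivative $p(t)\in(0,\infty)$ at $A(t)$. For each $z\in X$, the right derivative of the convex function $\varrho_z\circ B$ at $A(t)$ equals $-p(t)\psi_z(t)$. Thus $p$ is a multiplier on $J$. It is continuous by (i), which gives $B'=p\circ B$ on $A(J)$ and $A'=1/p$ on $J$.
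\end{proof}

\medskip

In particular, if $J=\Theta$, then convex representations exist (take $q=q_*$), and \emph{all} of them are of class $C^{1,1}$. For smooth $\psi$, a convex representation or a convexifying parameter has on $J$ exactly one derivative more than its multiplier. From now on we may therefore concentrate on multipliers.

We will use Whitney's approximation theorem \cite[Lemma 6]{Whi}: if $\Omega\subseteq\RR^d$ is open, and $k_0:\Omega\to\RR$ and $\delta:\Omega\to(0,\infty)$ are continuous, then there is a real analytic $k:\Omega\to\RR$ with $|k-k_0|<\delta$.

\begin{Lem}\label{Lem_section}
Let $\Omega\subseteq\RR^d$ be open and $G\subseteq\Omega\times\RR$. Suppose that, for each $z\in\Omega$, the set $\{w:(z,w)\in G\}$ is an interval and some point $(z,w)$ is interior to $G$. Then $G$ contains the graph of a real analytic function on $\Omega$.
\end{Lem}

\begin{proof}
The fibres of the interior $U$ of $G$ are nonempty intervals. Near each point of $\Omega$, some constant function has its graph in $U$. A partition of unity yields a continuous $k_0:\Omega\to\RR$ with graph in $U$. Apply Whitney's theorem, with $\delta(z)$ the minimum of $1$ and the distance of $(z,k_0(z))$ from $\RR^{d+1}\setminus U$.
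\end{proof}

\medskip

The next theorem shows that semicontinuity is all that can be said about $q_*$ and $q^*$, even when the estimator is a real analytic mean.

\begin{Thm}\label{Thm_general}
Let $u,v:\Theta\to\RR$ be lower and upper semicontinuous, respectively, with $u\leq v$. Then there is a real analytic function $H:\Theta^2\to\RR$ such that
\[
 \psi(x,t):=(x-t)\ee^{H(x,t)},\qquad x\in X:=\Theta,\quad t\in\Theta,
\]
is a $T$-function with $J=\Theta$, $q_*=u$ and $q^*=v$, and $\vartheta_n:\Theta^n\to\Theta$ is real analytic for every $n\in\NN$.
\end{Thm}

\begin{proof}
Both $u$ and $v$ are locally bounded. Let $(K_j,c_j)_{j\in\NN}$ enumerate the pairs consisting of a compact subinterval $K_j$ of $\Theta$ with rational endpoints and a rational number $c_j$ with $c_j<u$ on $K_j$. Let $(L_j,d_j)_{j\in\NN}$ enumerate the analogous pairs with $d_j>v$ on $L_j$. By semicontinuity,
\begin{equation}\label{envelopes}
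 u(t)=\sup\{c_j:t\in K_j\},\qquad v(t)=\inf\{d_j:t\in L_j\}.
\end{equation}
Choose strictly monotone sequences $y_j\uparrow\sup\Theta$ and $x_j\downarrow\inf\Theta$ in $\Theta$ with $y_j>\max K_j$ and $x_j<\min L_j$. We look for a real analytic $k:\Theta^2\to\RR$ such that $h(x,t):=k(x,t)-1/(x-t)$ satisfies
\begin{equation}\label{h_conditions}
\begin{aligned}
 h(x,t)&<u(t)\quad\text{if }x>t,&\qquad h(y_j,t)&>c_j\quad\text{if }t\in K_j,\\
 h(x,t)&>v(t)\quad\text{if }x<t,&\qquad h(x_j,t)&<d_j\quad\text{if }t\in L_j.
\end{aligned}
\end{equation}
These conditions have the form $\alpha<k<\beta$. Here $\beta(x,t)$ equals $u(t)+1/(x-t)$ for $x>t$, equals $d_j+1/(x-t)$ on $\{x_j\}\times L_j$, and is $\infty$ elsewhere; $\alpha$ is defined symmetrically. The function $\beta$ is lower semicontinuous. On the diagonal this holds because $u$ is locally bounded, and on $\{x<t\}$ because the segments $\{x_j\}\times L_j$ form a locally finite family of disjoint compact sets. Likewise $\alpha$ is upper semicontinuous. By the choice of $c_j$ and $d_j$, we have $\alpha<\beta$ everywhere. Lemma \ref{Lem_section}, applied to the open set $\{(x,t,w):\alpha(x,t)<w<\beta(x,t)\}$, provides $k$.

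Let $H(x,t):=\int_\tau^tk(x,s)\,\dd s$. Then $\psi_x'(t)/\psi_x(t)=h(x,t)$ for $t\neq x$, and $\psi_x'(x)<0$. Hence \eqref{h_conditions} and $u\leq v$ give
\begin{equation}\label{strict}
 \psi_x'(t)<u(t)\psi_x(t),\qquad x,t\in\Theta.
\end{equation}
Thus $(*)$ applies with $p(t)=\exp(-\int_\tau^tu(s)\,\dd s)$, and $\psi$ is a $T$-function with $\vartheta_1(x)=x$. The equalities $q_*=u$ and $q^*=v$ follow from \eqref{envelopes} and \eqref{h_conditions}. By \eqref{strict}, the unique zero of $\sum_i\psi_{x_i}$ is simple, so $\vartheta_n$ is real analytic by the implicit function theorem.
\end{proof}

\begin{Cor}\label{Cor_Riemann}
For a function $p:\Theta\to(0,\infty)$, the following assertions are equivalent:
\begin{enumerate}[(i)]\itemsep=-2pt
\item There is a $T$-function with $J=\Theta$ whose multipliers on $\Theta$ are exactly the positive constant multiples of $p$.
\item There is such a $T$-function with $X=\Theta$ and $\vartheta_1(x)=x$, for which $\psi$ and all $\vartheta_n$ are jointly real analytic.
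\item $p$ is an indefinite integral of a locally Riemann integrable function.
\end{enumerate}
\end{Cor}

\begin{proof}
Clearly (ii) implies (i). Assume (i). Both $q_*$ and $q^*$ may be used in \eqref{p_from_q}, so $q_*=q^*=-p'/p$ almost everywhere. At a point $t$ where $q_*(t)=q^*(t)$, the lower semicontinuous function $q_*$ is continuous, because $\limsup_{s\to t}q_*(s)\leq\limsup_{s\to t}q^*(s)\leq q^*(t)$. Hence $-pq_*$ is locally bounded and almost everywhere continuous. By Lebesgue's criterion it is locally Riemann integrable, and (iii) follows.

Now let $p$ be an indefinite integral of a locally Riemann integrable function $g$. The lower and upper semicontinuous envelopes $u$ and $v$ of $-g/p$ are finite, and they coincide with $-p'/p$ almost everywhere. Theorem \ref{Thm_general} and part (i) of Proposition \ref{Pro_dict} yield (ii).
\end{proof}

\begin{Ex}\label{Ex_rational}
Let $q$ be an increasing function on $\Theta$ with a jump at every rational point, and let $p$ be given by \eqref{p_from_q}. Corollary \ref{Cor_Riemann} produces a real analytic mean with a real analytic loss. Its convex representation is unique up to a positive constant factor and an additive function of $x$. For every $x$, the function $\varrho^*(x,\cdot)$ fails to be twice differentiable at every rational $t\neq x$ in $\Theta$.
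\proofend
\end{Ex}

\section{Convex representations on compact sample spaces}\label{Sec_compact}

A real function $u$ on an open interval is called semiconvex if $t\mapsto u(t)+Ct^2$ is convex for some $C\in\RR$, and semiconcave if $-u$ is semiconvex. We need the one-dimensional case of a lemma of Ilmanen \cite{Ilm}; for complete proofs, see Bernard \cite{Ber} or Fathi and Zavidovique \cite{FatZav}.

\begin{Thm}[Ilmanen]\label{Thm_Ilmanen}
If $u$ is semiconvex, $v$ is semiconcave and $u\leq v$ on an open interval, then there is a function $q$ of class $C^{1,1}$ on this interval with $u\leq q\leq v$.
\end{Thm}

\begin{Thm}\label{Thm_compact}
Let $X$ be a compact topological space and $\psi$ be a $T$-function with simple zeros such that $\partial_2^j\psi$ is continuous on $X\times\Theta$ for $j=0,1,2,3$.
\begin{enumerate}[(i)]\itemsep=-2pt
\item There is a multiplier of class $C^{2,1}$ on $\Theta$. Hence there are a convex representation and a convexifying parameter of class $C^{3,1}$.
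\item If $\psi_x+\lambda\psi_y$ has only simple zeros for all $x,y\in X$ and $\lambda>0$, then there is a real analytic multiplier on $\Theta$.
\end{enumerate}
\end{Thm}

\begin{proof}
Fix $t_0\in\Theta$. As $\delta\downarrow0$, the closed and compact sets
\[
 \{(x,t):|t-t_0|\leq\delta,\ |\psi_x(t)|\leq\delta,\ \psi_x'(t)\geq-\delta\}
\]
decrease, and their intersection is empty because the zeros are simple. So one of them is empty, and we fix the corresponding $\delta$. For $|t-t_0|\leq\delta$, the quotient $\psi_x'(t)/\psi_x(t)$ is uniformly bounded where $|\psi_x(t)|\geq\delta$. It is less than $-\delta/\psi_x(t)$ where $0<\psi_x(t)\leq\delta$, and greater than $\delta/|\psi_x(t)|$ where $-\delta\leq\psi_x(t)<0$. Hence there is $M>1$ such that $q_*<M$ and $q^*>-M$ near $t_0$. There the functions
\[
 u:=\max(q_*,-M),\qquad v:=\min(q^*,M)
\]
satisfy $u\leq v$, and every function between them is a selection.

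Put $\gamma:=\delta/M$. Choose a smaller open interval $I\ni t_0$ on which $|\psi_x-\psi_x(t_0)|\leq\gamma/4$ for all $x\in X$, and let $Y:=\{y\in X:\psi_y(t_0)\geq\gamma/2\}$. If $y\notin Y$, $t\in I$ and $\psi_y(t)>0$, then $\psi_y(t)\leq\gamma$, so $\psi_y'(t)/\psi_y(t)<-M$. Therefore
\begin{equation}\label{u_max}
 u=\max\Big(-M,\ \sup_{y\in Y}\frac{\psi_y'}{\psi_y}\Big)\qquad\text{on }I.
\end{equation}
For $y\in Y$ we have $\psi_y\geq\gamma/4$ on $I$, so the second derivatives of the functions $\psi_y'/\psi_y$ have a common bound. Thus $u$ is semiconvex on $I$. In the same way, $v$ is semiconcave on $I$. Theorem \ref{Thm_Ilmanen} gives a selection of class $C^{1,1}$ on $I$. We glue these local selections and apply Proposition \ref{Pro_dict} to obtain (i).

Under the hypothesis of (ii), we claim that $u(t_0)<v(t_0)$. Otherwise the common value lies in $(-M,M)$. By \eqref{u_max}, its counterpart for $v$, and compactness, there are then $x,y\in X$ with $\psi_x(t_0)<0<\psi_y(t_0)$ for which equality holds in \eqref{basic} at $t_0$. With $\lambda:=-\psi_x(t_0)/\psi_y(t_0)$, the function $\psi_x+\lambda\psi_y$ has a multiple zero at $t_0$, a contradiction. Since $u$ and $v$ are continuous, Lemma \ref{Lem_section} applies to $\{(t,q):q\in Q(t)\}$ and gives a real analytic selection on $\Theta$.
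\end{proof}

\medskip

Part (i) uses only three derivatives of $\psi$. Further derivatives are of no help, since every positive function of class $C^{2,1}$ can be forced.

\begin{Thm}\label{Thm_compact_sharp}
Let $\Theta$ be bounded, $a<b$ be points of $\Theta$, and $p$ be a positive function of class $C^{2,1}$ on a neighbourhood of the closure of $\Theta$. Then, for $X:=\{-1,1\}\times[a,b]$, there is a real analytic $T$-function $\psi$ with simple zeros and with all derivatives $\partial_2^j\psi$ jointly continuous, such that $[a,b]\subseteq J$, $p$ is a multiplier on $\Theta$, and every multiplier on $J$ is a constant multiple of $p$ on $[a,b]$.
\end{Thm}

\begin{proof}
Let $w:=1/p$, and let $P_s$ be the Taylor polynomial of degree two of $w$ at $s\in[a,b]$. Uniformly in $s\in[a,b]$ and $t\in\Theta$, we have $(P_s-w)(t)=O(|t-s|^3)$ and $(P_s-w)'(t)=O((t-s)^2)$. As $pP_s=1+p(P_s-w)$, there is $C>0$ with
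\[
 |(pP_s)'(t)|\leq C(t-s)^2.
\]
Choose $L>\sup_\Theta|p'/p|$ and put $S(z):=\sinh^3(Lz)$. Then $S'\geq3L|S|$ and $S'(z)\geq3L^3z^2$. Hence, for some $c>0$,
\[
 \frac{\dd}{\dd t}\big(p(t)S(t-s)\big)\geq\tfrac23\,p(t)S'(t-s)\geq c(t-s)^2.
\]
For $x=(\eps,s)\in X$ define
\[
 \psi_x(t):=\eps P_s(t)-KS(t-s).
\]
Here $K>C/c$ is so large that all $\psi_x$ are positive at a fixed point of $\Theta$ to the left of $a$, and negative at a fixed point of $\Theta$ to the right of $b$. Then $(p\psi_x)'(t)<0$ for $t\neq s$. So $\psi$ is a $T$-function by $(*)$, and $p$ is a multiplier. Moreover,
\[
 \psi_x(s)=\eps w(s)\neq0,\qquad\psi_x'(s)=\eps w'(s).
\]
The zero of $\psi_x$ thus differs from $s$, and so it is simple. Using both values of $\eps$, we find that $s\in J$ and $Q(s)=\{w'(s)/w(s)\}=\{-p'(s)/p(s)\}$ for all $s\in[a,b]$. Part (i) of Proposition \ref{Pro_dict} completes the proof.
\end{proof}

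\medskip

If $p''$ is an indefinite integral of an increasing function with a dense set of jumps, then no convex representation of the resulting estimator is of class $C^4$ on any subinterval of $[a,b]$. One might hope to do better by changing the loss and the parameter at the same time. This is not possible either.

\begin{Cor}
Let $k=1$ and $\psi$ be as in Example \ref{Ex_rational}, or let $k=3$ and $\psi$ be as in the preceding paragraph. For no continuous, strictly increasing $A:\Theta\to\RR$ does the estimator $(A\circ\vartheta_n)_{n\in\NN}$ have a convex representation $\varrho^*:X\times A(\Theta)\to\RR$ of class $C^{k+1}$.
\end{Cor}

\begin{proof}
Suppose that it does. The comparison of signs in the proof of part (iii) of Proposition \ref{Pro_dict} applies unchanged. It gives $\partial_2\varrho^*(z,A(t))=-\widetilde p(t)\psi_z(t)$ on $X\times J$, where $\widetilde p$ is a multiplier of $\psi$. Take an open interval, inside $[a,b]$ in the second case, on which $\psi_x<0<\psi_y$ for some $x,y\in X$. The quotient $\psi_x/\psi_y$ is not constant there, since $\psi_x$ and $\psi_y$ are real analytic and both are positive near $\inf\Theta$. So it is a diffeomorphism on a smaller interval $I$. On $A(I)$, the function $(\psi_x/\psi_y)\circ A^{-1}=\partial_2\varrho^*(x,\cdot)/\partial_2\varrho^*(y,\cdot)$ is of class $C^k$, and hence so is $A^{-1}$. Its derivative is nonzero somewhere, so $A$ is of class $C^k$ on a subinterval of $I$. The same then holds for $\widetilde p$, contrary to the construction of $\psi$.
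\end{proof}

\medskip

The obstructions found so far already occur for polynomial losses of degree four.

\begin{Ex}\label{Ex_quartic}
Let $\Theta:=(-1,1)$, $X:=\{-1,1\}^2\times[0,\frac12]$ and $m\in\{1,3\}$. For $x=(\eps,\sigma,r)\in X$, let
\[
 \psi_x(t):=\eps r^{3-m}(1+\sigma t^m)-20(t-\sigma r)^3,
\]
where $r^0:=1$, and put $w(t):=1+|t|^m$. We claim that
\begin{equation}\label{quartic}
 w(t)^2\Big(\frac{\psi_x}{w}\Big)'(t)\leq-24(t-\sigma r)^2,\qquad 0<|t|<1.
\end{equation}
Since $\psi_{(-\eps,-\sigma,r)}(t)=-\psi_{(\eps,\sigma,r)}(-t)$, we may assume that $\sigma=1$. The first term of $\psi_x$ contributes $0$ to the left side of \eqref{quartic} for $t>0$. For $t<0$ it contributes $2m\eps r^{3-m}|t|^{m-1}\leq6(t-r)^2$. The second term contributes $-20(t-r)^2(3w(t)-tw'(t)+rw'(t))$. This is at most $-30(t-r)^2$, because $3w(t)-tw'(t)\geq3$ and $|rw'(t)|\leq\frac32$. This proves \eqref{quartic}.

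The polynomials $\psi_x$ are positive at $-1$ and negative at $1$, so $\psi$ is a $T$-function by $(*)$. For $r>0$ and $t=\sigma r$, we have $\psi_x(t)=\eps r^{3-m}w(t)$ and $\psi_x'(t)=\eps r^{3-m}w'(t)$. Hence $[-\frac12,\frac12]\subseteq J$ and $Q(t)=\{w'(t)/w(t)\}$ for $0<|t|\leq\frac12$. By Proposition \ref{Pro_dict}, every convex representation satisfies
\[
 \partial_2\varrho^*(x,t)=-\frac{c\,\psi(x,t)}{1+|t|^m},\qquad x\in X,\quad|t|\leq\tfrac12,
\]
with a constant $c>0$. Also, by \eqref{quartic} and continuity, a zero of $\psi_x$ different from $\sigma r$ is simple.

For $m=3$ all zeros are simple, so Theorem \ref{Thm_compact} applies, but no convex representation is four times differentiable at $0$. For $m=1$ no convex representation is twice differentiable at $0$, and the only multiple zeros are those with $r=0$. The conclusion remains true if these four points are removed from $X$. Thus neither the simplicity of the zeros nor the compactness of $X$ can be omitted from Theorem \ref{Thm_compact}.
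\proofend
\end{Ex}

\section{Convex representations on finite sample spaces}\label{Sec_finite}

For finitely many constraints, the bounded second derivative in Theorem \ref{Thm_Ilmanen} can be made continuous. In the language of ordered vector spaces, this is the Riesz interpolation property of $C^2(I)$. The proof combines the classical formula for splitting a sum proportionally with a local form of Glaeser's inequality \cite{Gla}.

\begin{Lem}\label{Lem_Riesz}
Let $f_1,\dots,f_k$ and $g_1,\dots,g_l$ be functions of class $C^2$ on an open interval $I$, with $f_i\leq g_j$ for all $i,j$. Then there is a function $q$ of class $C^2$ on $I$ with $f_i\leq q\leq g_j$ for all $i,j$. If the given functions are real analytic, then $q$ can be chosen real analytic.
\end{Lem}

\begin{proof}
By induction, first on $k$ and then on $l$, it suffices to treat $k=l=2$. Put
\[
 a:=g_1-f_1,\qquad b:=g_2-f_1,\qquad D:=g_1+g_2-f_1-f_2,
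\]
so that $0\leq a,b\leq D$. Let $R:=ab/D$ where $D>0$, let $R:=0$ where $D=0$, and set $q:=f_1+R$. Where $D=0$, the four given functions and $q$ coincide. Elsewhere
\[
 q-f_i=\frac{(g_1-f_i)(g_2-f_i)}{D}\geq0,\qquad
 g_j-q=\frac{(g_j-f_1)(g_j-f_2)}{D}\geq0.
\]
In the real analytic case, either $D$ vanishes identically, or $0\leq R\leq a$ shows that the singularities of $ab/D$ are removable. It remains to prove that $R$ is of class $C^2$ in the general case.

On $\{D>0\}$, with $\alpha:=a/D\in[0,1]$ and $\beta:=b/D\in[0,1]$, we have
\begin{equation}\label{R_derivatives}
\begin{aligned}
 R'&=\beta a'+\alpha b'-\alpha\beta D',\\
 R''&=\beta a''+\alpha b''-\alpha\beta D''+\frac{2(a'-\alpha D')(b'-\beta D')}{D}.
\end{aligned}
\end{equation}
At a zero of $D$, the functions $a,b,D$ and their first derivatives vanish, and $0\leq R\leq a$ gives $R'=0$. Thus $|R'|\leq|a'|+|b'|+|D'|$ on $I$, and $R$ is of class $C^1$. Consider a zero of $D$, which we move to the origin.

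If $D''(0)>0$, then this zero is isolated. As $t\to0$, we have $\alpha\to a''(0)/D''(0)$ and $\beta\to b''(0)/D''(0)$, so $a'-\alpha D'=o(t)$ and $b'-\beta D'=o(t)$. By \eqref{R_derivatives}, $R''$ has a finite limit at $0$. Hence $R$ is of class $C^2$ near $0$, and $|R''(0)|\leq|a''(0)|+|b''(0)|+|D''(0)|$.

If $D''(0)=0$, then $a''(0)=b''(0)=0$, so $R'(t)=o(t)$ and $R''(0)=0$. Let $\mu(t)$ be the maximum of $|a''|$, $|b''|$ and $|D''|$ on $[-2|t|,2|t|]$. Then $\mu(t)\to0$ as $t\to0$. For $F\in\{a,b,D\}$ we have $|F'(t)|\leq\mu(t)|t|$. If $\mu(t)>0$, Taylor's formula gives
\[
 0\leq F\Big(t-\frac{F'(t)}{\mu(t)}\Big)\leq F(t)-\frac{F'(t)^2}{2\mu(t)}.
\]
Hence $F'(t)^2\leq2\mu(t)D(t)$, which is also true if $\mu(t)=0$. Now \eqref{R_derivatives} yields $|R''(t)|\leq19\mu(t)$ whenever $D(t)>0$. At the zeros of $D$, the same bound follows from what we have found about $R''$ in the two cases. So $R''$ is continuous at $0$.
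\end{proof}

\begin{Thm}\label{Thm_finite}
Let $X$ be finite and $\psi$ be a $T$-function of class $C^3$ with simple zeros. Then there is a multiplier of class $C^3$ on $\Theta$, and hence there are a convex representation and a convexifying parameter of class $C^4$. If $|X|\leq3$ and $\psi$ is of class $C^\infty$, then all three can be chosen of class $C^\infty$.
\end{Thm}

\begin{proof}
It suffices to find a selection of class $C^2$, respectively $C^\infty$, near each $t_0\in\Theta$. Split $X$ into $X_+$, $X_-$ and $X_0$ according to the sign of $\psi_x(t_0)$. Near $t_0$, put
\begin{equation}\label{fg}
 f_y:=\psi_y'/\psi_y\quad(y\in X_+),\qquad g_x:=\psi_x'/\psi_x\quad(x\in X_-).
\end{equation}
These functions are of class $C^2$, and $f_y\leq g_x$ by \eqref{basic}. We need a function $q$ that lies above all $f_y$ and below all $g_x$. If $X_+$ or $X_-$ is empty, a suitable constant will do near $t_0$. Otherwise we use Lemma \ref{Lem_Riesz}. If in this case $|X|\leq3$, then $X_+$ or $X_-$ is a singleton, and the corresponding function in \eqref{fg} can itself serve as $q$. Finally, for $z\in X_0$ the inequality $\psi_z'<q\psi_z$ holds at $t_0$, and hence near $t_0$.
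\end{proof}

\medskip

A modulus is an increasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. A function $f$ of class $C^k$ is of class $C^{k,\omega}$ if, locally, $|f^{(k)}(s)-f^{(k)}(t)|\leq C\omega(|s-t|)$ for $s\neq t$ and some constant $C$.

\begin{Thm}\label{Thm_four}
Let $\omega$ be a modulus, $X:=\{1,2,3,4\}$ and $\Theta:=\RR$. There is a $T$-function of class $C^\infty$ with simple zeros and $J=(-2,2)$ such that no multiplier on $J$ is of class $C^{3,\omega}$ near $0$, and no convex representation or convexifying parameter is of class $C^{4,\omega}$ near $0$.
\end{Thm}

\begin{proof}
Enlarging $\omega$, we may assume that $\omega(s)\geq s$. Then the classes $C^{k,\omega}$ contain $C^{k+1}$ and are closed under products and under quotients with nonvanishing denominators. By Proposition \ref{Pro_dict}, it is enough to rule out selections of class $C^{2,\omega}$ near $0$.

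For $k\in\NN$ let $t_k:=2^{-k}$. Choose $\chi_k:\RR\to[0,1]$ of class $C^\infty$ with $\chi_k(t)=1$ for $|t-t_k|\leq2^{-k-3}$ and $\chi_k(t)=0$ for $|t-t_k|\geq2^{-k-2}$. The supports of these functions are disjoint. Next, choose $a_k>0$ so small that the derivatives of order at most $k$ of $a_k\chi_k(t)P(t-t_k)$ are bounded by $2^{-k}$, for every polynomial $P$ of degree at most two with coefficients in $[-1,1]$. Only then choose $0<\eps_k<2^{-k-3}$ such that
\begin{equation}\label{eps_choice}
 \omega(2\eps_k)\leq a_k/k.
\end{equation}
Consider the polynomials
\[
\begin{aligned}
 F_{1,k}(z)&:=-(z-\eps_k)^2,&\qquad F_{2,k}(z)&:=2\eps_k^2-(z+\eps_k)^2,\\
 G_{1,k}(z)&:=(z-\eps_k)^2,&\qquad G_{2,k}(z)&:=2\eps_k^2+(z+\eps_k)^2.
\end{aligned}
\]
They satisfy $F_{i,k}\leq G_{j,k}$ for $i,j\in\{1,2\}$; note that $G_{1,k}(z)-F_{2,k}(z)=2z^2$. Let $b\geq0$ be a function of class $C^\infty$ whose zero set is the countable closed set $E:=\{0\}\cup\{t_k\pm\eps_k:k\in\NN\}$. For $i=1,2$, the functions
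\[
\begin{aligned}
 f_i(t)&:=-b(t)+\sum_{k=1}^\infty a_k\chi_k(t)F_{i,k}(t-t_k),\\
 g_i(t)&:=b(t)+\sum_{k=1}^\infty a_k\chi_k(t)G_{i,k}(t-t_k)
\end{aligned}
\]
are of class $C^\infty$, and $f_i<g_j$ outside $E$. Finally, let $\eta$ be of class $C^\infty$ with $\eta=1$ on $(-\infty,1]$, $\eta'<0$ on $(1,\infty)$ and $\eta(2)=0$. For $i=1,2$, define
\[
 \psi_i(t):=\eta(t)\exp\Big(\int_0^tf_i(s)\,\dd s\Big),\qquad
 \psi_{2+i}(t):=-\eta(-t)\exp\Big(\int_0^tg_i(s)\,\dd s\Big).
\]
These functions pass from positive to negative values at the simple zeros $2$ and $-2$, respectively. Let $q_0:=\frac12(\max(f_1,f_2)+\min(g_1,g_2))$ and $p_0(t):=\exp(-\int_0^tq_0(s)\,\dd s)$. Since $f_i<q_0<g_j$ outside $E$, all four functions $p_0\psi_x$ are strictly decreasing on $[-2,2]$. By $(*)$, $\psi$ is a $T$-function.

Let $q$ be a selection of class $C^2$ near $0$. Then $f_i\leq q\leq g_i$ near $0$ for $i=1,2$. At $t_k+\eps_k$, both $f_1$ and $g_1$ have value $0$ and derivative $0$. At $t_k-\eps_k$, both $f_2$ and $g_2$ have value $2a_k\eps_k^2$ and derivative $0$. For large $k$, this forces
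\[
 q(t_k+\eps_k)=0,\qquad q(t_k-\eps_k)=2a_k\eps_k^2,\qquad q'(t_k\pm\eps_k)=0.
\]
By Rolle's theorem, $q''$ takes the value $0$ in $(t_k-\eps_k,t_k+\eps_k)$. By Taylor's formula at $t_k+\eps_k$, it also takes the value $a_k$ there. In view of \eqref{eps_choice}, $q$ is not of class $C^{2,\omega}$ in any neighbourhood of $0$.
\end{proof}

\medskip

A modulus that tends to zero more slowly than every power gives a single example which excludes all H\"older classes $C^{4,\alpha}$, and in particular $C^5$. The next example shows that Theorem \ref{Thm_finite} needs an assumption on the zeros even for three points.

\begin{Ex}
Let $\varphi:\RR\to\RR$ be strictly decreasing and of class $C^\infty$, vanishing to infinite order at $0$, with $\varphi'(\pm1/k)=0$ for all $k\in\NN$. The functions $\psi_1(t):=-1-t$, $\psi_2(t):=1-t$ and $\psi_3(t):=\varphi(t)\ee^{-|t|/2}$ are of class $C^\infty$. Their products with $\ee^{|t|/2}$ are strictly decreasing on $[-1,1]$, so they form a $T$-function with $J=(-1,1)$. Because of $\psi_3$, we have $q^*(1/k)\leq-\frac12$ and $q_*(-1/k)\geq\frac12$. Hence no selection is continuous at $0$, and no convex representation is of class $C^2$.
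\proofend
\end{Ex}

\section{Real analytic convex representations}\label{Sec_analytic}

In Example \ref{Ex_quartic} the sample space is infinite, and the functions $\psi_x$ belong to the four-dimensional space of cubic polynomials. We now show that neither feature can be improved upon in a real analytic counterexample. As partitions of unity do not preserve analyticity, we first provide a substitute.

\begin{Lem}\label{Lem_glue}
Let $\psi$ be a $T$-function and $I\subseteq\Theta$ be an open interval. Suppose that, for each $t_0\in I$, there are $N\in\NN$ and a function $r$, real analytic near $t_0$, such that
\begin{equation}\label{room}
 \big[r(t)-|t-t_0|^N,\ r(t)+|t-t_0|^N\big]\subseteq Q(t)\qquad\text{for all $t$ near $t_0$.}
\end{equation}
Then there is a real analytic selection on $I$.
\end{Lem}

\begin{proof}
Let $E$ be the set of those $t\in I$ for which no point $(t,q)$ is interior to $\{(s,q):s\in I,\ q\in Q(s)\}$. By \eqref{room}, $E$ has no accumulation point in $I$. For $e\in E$, denote the data in \eqref{room} by $r_e$ and $N_e$. Zeros and finite jets of holomorphic functions can be prescribed on such a set (see Rudin \cite[Theorems 15.11 and 15.13]{Rud}, applied to the domain $I\cup(\mathbb C\setminus\RR)$). Passing to a squared modulus and a real part on $I$, we obtain real analytic functions $Z,R:I\to\RR$ such that the zero set of $Z$ is $E$, and both $Z$ and $R-r_e$ are $O(|t-e|^{N_e+1})$ at each $e\in E$.

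The set $G:=\{(t,w)\in I\times\RR:R(t)+Z(t)w\in Q(t)\}$ has convex fibres. It has an interior point above each $t\notin E$, since $Z(t)\neq0$. For $e\in E$, the point $(e,0)$ is interior to $G$ by \eqref{room}. Lemma \ref{Lem_section} gives a real analytic $w$ for which $R+Zw$ is a selection.
\end{proof}

\begin{Thm}\label{Thm_analytic}
Let $\psi$ be a $T$-function which is real analytic in its second variable.
\begin{enumerate}[(i)]\itemsep=-2pt
\item If $X$ is finite, then there is a real analytic multiplier on $\Theta$.
\item If the functions $\psi_x$, $x\in X$, span a vector space $V$ of dimension at most three, and $J\neq\emptyset$, then there is a real analytic multiplier on $J$.
\end{enumerate}
\end{Thm}

\begin{proof}
No quotient $\psi_x/\psi_y$ is a negative constant on an interval, since it would then be so on $\Theta$, while both functions are positive near $\inf\Theta$. We verify \eqref{room} at a given point $t_0$, which we move to the origin.

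(i). We use the notation of the proof of Theorem \ref{Thm_finite}. For $z\in X_0$, we have $\psi_z(t)=-\gamma t^j(1+O(t))$ with $\gamma>0$ and $j$ odd. Hence $q\psi_z(t)-\psi_z'(t)=\gamma jt^{j-1}(1+O(t))\geq0$ near $0$, uniformly for bounded $q$. So only the functions \eqref{fg} matter. If $X_+$ or $X_-$ is empty, then \eqref{room} holds with a constant $r$ and $N=1$. Otherwise, each $g_x-f_y$ is nonnegative, real analytic and not identically zero. For a large even $N$ we therefore have $f_y(t)+t^N\leq g_x(t)-t^N$ near $0$, for all $y\in X_+$ and $x\in X_-$. Lemma \ref{Lem_Riesz} provides a real analytic $r$ between these functions, and \eqref{room} follows.

(ii). Let $K\subseteq V$ be the closed convex cone generated by the functions $\psi_x$, and let $p$ be a multiplier on $J$, which exists by Proposition \ref{Pro_dict}. Then $pf$ is decreasing on $J$ for all $f\in K$. If $K$ contains $f$ and $-f$ for some $f\neq0$, then $pf$ is a nonzero constant, and $p$ itself is real analytic. So we may assume that $K$ contains no line. Then the dual cone $K^*:=\{\ell\in V^*:\ell\geq0\text{ on }K\}$ has nonempty interior.

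Let $0\in J$, and fix $x,y\in X$ with $\psi_x(0)<0<\psi_y(0)$. For $t$ near $0$, put $h(t):=\psi_y'(t)/\psi_y(t)$, and define $e_t\in V^*$ by $e_t(f):=f(t)/\psi_y(t)$. Writing $e_t'$ for the derivative in $t$, we have $qf(t)-f'(t)=\psi_y(t)\big((q-h(t))e_t-e_t'\big)(f)$. Therefore
\begin{equation}\label{dual}
 q\in Q(t)\quad\Longleftrightarrow\quad(q-h(t))e_t-e_t'\in K^*.
\end{equation}
Since $\psi_x/\psi_y$ is not constant, $e_t'=t^mn_t$, where $m\geq0$ is an integer, $t\mapsto n_t\in V^*$ is real analytic and $n_0\neq0$. As $e_t(\psi_y)=1$ and $n_t(\psi_y)=0$, the functionals $e_0$ and $n_0$ are linearly independent.

We show that $m$ is even. For small $t\neq0$ the set $Q(t)$ is nonempty, so \eqref{dual} gives a number $c_t$ with $c_te_t-(t/|t|)^mn_t\in K^*$. Evaluation at $\psi_y$ and $\psi_x$ shows that $c_t$ is nonnegative and bounded. Letting $t\to0$ from both sides along suitable sequences, we find $c_+,c_-\geq0$ with
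\[
 \ell:=c_+e_0-n_0\in K^*,\qquad c_-e_0-(-1)^mn_0\in K^*.
\]
If $m$ were odd, then $(c_++c_-)e_0\in K^*$, and evaluation at $\psi_x$ would give $c_+=c_-=0$. Then $\pm n_0\in K^*$, so $n_0$ would vanish on $K$ and hence on $V$, a contradiction. Thus $m$ is even, and \eqref{dual} implies that
\begin{equation}\label{dual2}
 h(t)+t^mc\in Q(t)\qquad\text{whenever}\quad ce_t-n_t\in K^*.
\end{equation}

If $ce_0-n_0$ is interior to $K^*$ for some $c\in\RR$, then \eqref{room} holds with $r(t):=h(t)+t^mc$ and $N:=m+1$. Otherwise we separate the line $\{ce_0-n_0:c\in\RR\}$ from the interior of $K^*$. This gives $f_0\in K^{**}=K$, $f_0\neq0$, such that $ce_0(f_0)-n_0(f_0)\leq0$ for all $c\in\RR$. Hence $e_0(f_0)=0$. Also $\ell(f_0)=0$, because $\ell$ belongs both to the line and to $K^*$. Choose $v$ in the interior of $K^*$, so that $v(f_0)>0$. Then $e_0,\ell,v$ are linearly independent, and they form a basis of $V^*$ since $\dim V\leq3$. For $t$ near $0$, expanding $n_t$ in the basis $e_t,\ell,v$ gives real analytic functions $c,\alpha,\beta$ with
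\begin{equation}\label{expansion}
 c(t)e_t-n_t=\alpha(t)\ell+\beta(t)v,\qquad\alpha(0)=1.
\end{equation}
Put $F(t):=e_t(f_0)$. As $pf_0$ is decreasing, $f_0(0)=0$ and $f_0\neq0$, we have $F(t)=-\gamma t^j(1+O(t))$ with $\gamma>0$ and $j$ odd. Evaluating \eqref{expansion} at $f_0$, we obtain
\[
 \beta(t)v(f_0)=c(t)F(t)-t^{-m}F'(t)=\gamma jt^{j-1-m}(1+O(t)),\qquad t\neq0.
\]
The exponent $j-1-m$ is even, so $\beta(t)>0$ for small $t\neq0$. Since $\alpha(t)\ell\in K^*$ and $v$ is interior to $K^*$, the cone $K^*$ contains the ball of radius $\delta|t|^{j-1-m}$ about the functional \eqref{expansion}, for some $\delta>0$ and all small $t\neq0$. By \eqref{dual2}, the inclusion \eqref{room} holds with $r(t):=h(t)+t^mc(t)$ and $N:=j$; at $t=0$ it holds because $\ell\in K^*$.

In both parts, Lemma \ref{Lem_glue} and formula \eqref{p_from_q} now yield a real analytic multiplier.
\end{proof}

\begin{Ex}
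Consider a curved exponential family with densities
\[
 \exp\big(\eta_1(t)S_1(x)+\eta_2(t)S_2(x)-\kappa(t)\big),
\]
where $\eta_1,\eta_2,\kappa$ are real analytic. Its score functions $\psi_x$ lie in the span of $\eta_1'$, $\eta_2'$ and $\kappa'$. Suppose that the score is a $T$-function with $J=\Theta$. By Theorem \ref{Thm_analytic} and Proposition \ref{Pro_dict}, a single real analytic change of parameter makes the log-likelihood of every sample concave. No compactness or nondegeneracy assumption is required.
\proofend
\end{Ex}

\section{Concluding remarks}

The passage from a smooth nonconvex loss to a convex one in Theorem \ref{Thm_BP} can destroy smoothness, and the defect lies in the estimator rather than in a particular construction. The optimal classes are $C^{1,1}$, $C^{3,1}$ and $C^4$ for general, compact and finite sample spaces, with simple zeros assumed in the last two cases. The smallest counterexamples are also determined: four observations with simple zeros are needed to lose infinite differentiability, and a four-dimensional space of functions $\psi_x$ is needed to lose real analyticity on $J$. In the setting of Theorem \ref{Thm_compact}, smoothness can be lost only if some weighted sample of two observations has a degenerate critical point. Without compactness, Theorem \ref{Thm_general} shows that it can be lost although every sample has a nondegenerate minimum and the estimator is real analytic in the data.

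\begin{thebibliography}{99}

\bibitem{BarPalMon}
M.~Barczy and Zs.~P\'ales.
\newblock Monotone representation and measurability of generalized $\psi$-estimators.
\newblock arXiv:2412.02783, 2024.

\bibitem{BarPalEq}
M.~Barczy and Zs.~P\'ales.
\newblock Comparison and equality of generalized $\psi$-estimators.
\newblock {\em Ann. Inst. Statist. Math.}, 77(2):217--250, 2025.

\bibitem{BarPalEx}
M.~Barczy and Zs.~P\'ales.
\newblock Existence and uniqueness of weighted generalized $\psi$-estimators.
\newblock {\em Lith. Math. J.}, 65(1):14--49, 2025.

\bibitem{Ber}
P.~Bernard.
\newblock Lasry--Lions regularization and a lemma of Ilmanen.
\newblock {\em Rend. Semin. Mat. Univ. Padova}, 124:221--229, 2010.

\bibitem{BouCriReb}
N.~Boumal, C.~Criscitiello, and Q.~Rebjock.
\newblock Smooth, globally Polyak--{\L}ojasiewicz functions are nonlinear least-squares.
\newblock arXiv:2604.07972, 2026.

\bibitem{FatZav}
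A.~Fathi and M.~Zavidovique.
\newblock Ilmanen's lemma on insertion of $C^{1,1}$ functions.
\newblock {\em Rend. Semin. Mat. Univ. Padova}, 124:203--219, 2010.

\bibitem{FinFro}
J.~Finocchiaro and R.~Frongillo.
\newblock Convex elicitation of continuous properties.
\newblock In {\em Advances in Neural Information Processing Systems 31}, 2018.

\bibitem{Gla}
G.~Glaeser.
\newblock Racine carr\'ee d'une fonction diff\'erentiable.
\newblock {\em Ann. Inst. Fourier (Grenoble)}, 13(2):203--210, 1963.

\bibitem{Hub}
P.~J. Huber.
\newblock Robust estimation of a location parameter.
\newblock {\em Ann. Math. Statist.}, 35:73--101, 1964.

\bibitem{Ilm}
T.~Ilmanen.
\newblock The level-set flow on a manifold.
\newblock In {\em Differential Geometry: Partial Differential Equations on Manifolds}, Proc. Sympos. Pure Math. 54, Part 1, pages 193--204. Amer. Math. Soc., Providence, RI, 1993.

\bibitem{Kis}
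C.~O. Kiselman.
\newblock How smooth is the shadow of a smooth convex body?
\newblock {\em J. London Math. Soc. (2)}, 33:101--109, 1986.

\bibitem{Rud}
W.~Rudin.
\newblock {\em Real and Complex Analysis}.
\newblock McGraw-Hill, New York, third edition, 1987.

\bibitem{Ste}
I.~Steinwart, C.~Pasin, R.~C. Williamson, and S.~Zhang.
\newblock Elicitation and identification of properties.
\newblock In {\em Proceedings of the 27th Conference on Learning Theory}, PMLR 35, pages 482--526, 2014.

\bibitem{Whi}
H.~Whitney.
\newblock Analytic extensions of differentiable functions defined in closed sets.
\newblock {\em Trans. Amer. Math. Soc.}, 36:63--89, 1934.

\end{thebibliography}

\end{document}
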